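# THE PRICE OF ADAPTATION IN SELECTION PROCEDURES

Claude

*Autonomous unpublished manuscript*

The best of $k$ populations is to be selected from samples of arbitrary sizes. The price of adaptation is the smallest worst-case logarithmic ratio between the error probability of a rule and the minimax error probability when the parameters are known up to a permutation. Liese and Miescke showed that in exponential families no exponential rate is lost iff the difference $d$ of the two smallest sample sizes is negligible compared with their sum $N$. We determine the order of the price for all sample sizes, and its leading constant when $d=o(N)$. The order is $d^2/N$ for normal populations and $d$ for every other exponential family. On short intervals of a family with nonzero statistical curvature it is again $d^2/N$. Near an inflection point it is $N$, even for equal sample sizes.

## 1. INTRODUCTION

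In a decision problem with finitely many distributions the optimal error probability decreases exponentially. The rate was found by Chernoff [3] for two hypotheses and by Krafft and Puri [11] for several. Rukhin [14] and Rukhin and Vajda [15] studied when this rate can be attained without knowledge of a nuisance parameter. Rules which attain it are called adaptive.

In the problem of selecting the population with the largest parameter, the nuisance parameter is the unordered list of the parameter values. For an exponential family and equal sample sizes it costs nothing, since the natural rule based on the sample means is then optimal (Bahadur and Goodman [1]). Unequal precisions destroy this optimality, see Gupta and Miescke [8]. The work closest to ours is that of Liese and Miescke [12]. Let $N$ be the sum and $d$ the difference of the two smallest sample sizes. Theorem 7 of [12] says, for exponential families and positive limiting sampling proportions, that an adaptive rule exists iff $d=o(N)$, and that the natural rule is then adaptive. This leaves a factor $e^{o(N)}$ in the error probability undetermined, and it says nothing about other families.

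We measure the loss by the ratio of the error probabilities themselves. This is the competitive minimax criterion of Feder and Merhav [5], who analysed it mainly on the exponential scale. Below that scale, Kallenberg [9] obtained deficiencies of order $O(\ln n)$ for likelihood ratio tests in exponential families. For the natural selection rule the exponential rate is given by Glynn and Juneja [6], and expansions of the error probability by Shi, Peng and Tuffin [16]. These two papers do not optimize over the selection rule. Recent impossibility results for sequential sampling, such as that of Goldberger [7], concern a different benchmark, which uses the parameters to choose the sample sizes.

Let $\Delta$ be the logarithm of the best worst-case ratio over a parameter interval of length $2\delta$. We prove that, for all sample sizes,

$$
1+\Delta\asymp\begin{cases}
1+d&\text{for non-normal exponential families,}\\
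1+d^2/N&\text{for the normal family,}\\
1+d^2/N&\text{near a point of nonzero curvature,}\\
N&\text{near an inflection point.}
\end{cases}
$$

In the first case the leading term is $Ad$ with an explicit constant $A$. It is attained by a corrected comparison of the sample sums, whereas the natural rule may pay about four times as much. In the third case the leading term is, for small $\delta$,

$$
\Big(I+\frac{\kappa_3^2}{9\gamma^2I^2}\Big)\frac{\delta^2d^2}{2N}.
$$

Here $I$ is the Fisher information, $\kappa_3$ the third moment of the score and $\gamma$ the curvature of Efron [4]. Thus the criterion $d=o(N)$ of [12] extends locally to curved families, and it fails at inflection points.

Section 2 treats known parameter values and Section 3 gives general bounds for $\Delta$. These are applied to exponential families in Section 4 and to curved families in Section 5. Two large deviation estimates are proved in the Appendix.

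## 2. SELECTION WITH KNOWN PARAMETER VALUES

Let $P_\eta$ have positive densities $\exp\{\ell_\eta\}$ with respect to a $\sigma$-finite measure $\nu$ on $(\mathcal X,\mathcal A)$, and let $J=[\eta_0-\delta,\eta_0+\delta]$. Independent i.i.d. samples of sizes $1\le n_1\le\dots\le n_k$ are taken from populations $\pi_1,\dots,\pi_k$, where $k\ge2$. Put

$$N=n_1+n_2,\qquad d=n_2-n_1,\qquad \varepsilon=d/N,\qquad Q_{x,y}=P_x^{n_1}\times P_y^{n_2}.$$

A *configuration* is a vector $\alpha\in J^k$ with $\alpha_1\le\dots\le\alpha_{k-1}<\alpha_k$. For a randomized selection rule $q$, let $R(\alpha,q)$ be the probability of missing the population with parameter $\alpha_k$, maximized over all assignments of $\alpha_1,\dots,\alpha_k$ to the populations. Set $R^*(\alpha)=\inf_qR(\alpha,q)$.

The letters $c,C$ denote positive constants which may change from line to line. They may depend on the family, on $J$, on $k$ and on auxiliary numbers that have been fixed, but never on the sample sizes or the configuration. We write $u\asymp v$ for $cv\le u\le Cv$. The constants in $O(\cdot)$ are, in addition, independent of $\delta$.

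For a function $f$ put $\Lambda(f)=\ln\int e^f\,d\nu$. Let $P^f$ have density $e^{f-\Lambda(f)}$, with expectation $E^f$ and variance $\operatorname{Var}^f$. With $f_s=s\ell_x+(1-s)\ell_y$ define

$$D(x,y,s)=-\Lambda(f_s),\qquad B(x,y)=D(x,y,\tfrac12).$$

Then $D(x,y,s)=D(y,x,1-s)$, this function vanishes at $s=0$ and $s=1$, and $\partial_s^2D=-\operatorname{Var}^{f_s}(\ell_x-\ell_y)$.

**Assumption 1.** For $x<y$ in $J$ and $0\le s\le1$, the variable $(\ell_x-\ell_y)/(x-y)$ has, under $P^{f_s}$, variance at least $c$ and third absolute moment at most $C$. Moreover, $D(x,y,s)$ is nonincreasing in $x$ for $x\le y$.

**Assumption 2.** In a neighbourhood of $\eta_0$ the functions $\eta\mapsto\ell_\eta(z)$ have four continuous derivatives. These are bounded in absolute value by a function $W(z)\ge1$ with $E_{\eta_0}e^{t_0W}<\infty$ for some $t_0>0$. Moreover, $I=E_{\eta_0}\dot\ell^2>0$.

Dots denote derivatives in $\eta$, taken at $\eta_0$ if no subscript is shown. Assumption 2 permits differentiation under the integral sign. It also has the following consequence for small $\delta$. If $|f-\ell_{\eta_0}|\le O(\delta)W$, then $dP^f/dP_{\eta_0}=e^{O(\delta)W}$, and therefore

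$$E^fe^{t_0W/2}=O(1),\qquad E^f\Phi=E_{\eta_0}\Phi+O(\delta)\quad\text{whenever }|\Phi|\le W^2. \tag{1}$$

Since $E_x\dot\ell_x=0$, it follows for $x,y\in J$ that

$$
\begin{aligned}
\partial_s^2D(x,y,s)&=-(x-y)^2(I+O(\delta)),\\
\partial_xD(x,y,s)&=s\int_s^1\operatorname{Cov}^{f_t}(\dot\ell_x,\ell_x-\ell_y)\,dt=s(1-s)(x-y)(I+O(\delta)).
\end{aligned}\tag{2}
$$

Thus Assumption 2 implies Assumption 1 when $\delta$ is small.

Define
$$M(x,y)=\max_{0\le s\le1}\,[n_1D(y,x,s)+n_2D(x,y,s)].$$
At $s=\frac12$ the bracket has value $NB(x,y)$ and derivative $d\,\partial_sD(x,y,\frac12)$. Hence, under Assumption 1,

$$0\le M(x,y)-NB(x,y)\le\frac{d^2}{2N}\,\frac{(\partial_sD(x,y,\frac12))^2}{\min_s|\partial_s^2D(x,y,s)|}\le C\frac{d^2}N. \tag{3}$$

The next theorem refines Proposition 1 of [12], which gives the exponential rate for exponential families.

**Theorem 1.** Suppose Assumption 1 holds. Then, with $x=\alpha_{k-1}$ and $y=\alpha_k$,
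$$R^*(\alpha)\asymp\frac{e^{-M(x,y)}}{1+(y-x)\sqrt N}.$$

Proof. Consider two assignments which give $(y,x)$ and $(x,y)$ to $(\pi_1,\pi_2)$ and agree elsewhere. Any rule induces a randomized test between them, so $2R^*(\alpha)\ge\int\min(dQ_{y,x},dQ_{x,y})$. Lemma 5 in the Appendix gives the lower bound.

For the upper bound, choose an assignment of maximum likelihood and select its best population. The error probability is at most a sum of fewer than $k!$ terms $\int\min(dQ,dQ')$, where $Q,Q'$ belong to assignments with best populations $\pi_i,\pi_j$, $i<j$. Such a term can only increase if we keep just $n_1$ observations from $\pi_i$ and $n_2$ from $\pi_j$. It then becomes $\int\min(dQ_{y,x_1},dQ_{x_2,y})$ with $x_1,x_2\le x$. Now apply Lemma 5 and the monotonicity in Assumption 1. □

## 3. THE PRICE OF ADAPTATION

**Definition 1.** Put
$$\Delta(\alpha,q)=\ln\frac{R(\alpha,q)}{R^*(\alpha)},\qquad\Delta(q)=\sup_\alpha\Delta(\alpha,q),\qquad\Delta=\inf_q\Delta(q).$$
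We call $\Delta$ the *price of adaptation*. Along sample sizes with $N\to\infty$, a sequence of rules is *adaptive* if $\Delta(\alpha,q)=o(N)$ for every $\alpha$, and *strongly adaptive* if $\Delta(q)$ remains bounded.

For positive limiting sampling proportions, adaptivity is the notion used in [12]. Under Assumption 1, Theorem 1 gives for every rule

$$0\le\Delta(q)\le CN. \tag{4}$$

As in [12, 14], our lower bounds compare two values of the nuisance parameter. For $x<y$ and $x'<y'$ in $J$ set
$$\varphi(s)=sB(x,y)+(1-s)B(x',y')-\frac{1-\varepsilon}2D(y,x',s)-\frac{1+\varepsilon}2D(x,y',s).$$

**Lemma 1.** Suppose Assumption 1 holds. Let $\alpha$ and $\alpha'$ end with $(x,y)$ and $(x',y')$, all their other coordinates being $\min J$. Put $g=\min(y-x,y'-x')$. Then for every rule
$$\max(\Delta(\alpha,q),\Delta(\alpha',q))\ge N\min_{0\le s\le1}\varphi(s)+\ln g-C.$$

Proof. Denote the left side by $u$, and write $B=B(x,y)$, $B'=B(x',y')$. Assign $(y,x)$, respectively $(x',y')$, to $(\pi_1,\pi_2)$. The other samples have the same distribution in both cases. Hence the decision whether to select $\pi_1$ is a randomized test between $Q_{y,x}$ and $Q_{x',y'}$. By Theorem 1 and $M\ge NB$, its error probabilities $e_1,e_2$ satisfy
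$$\int\min\big(e^{NB}dQ_{y,x},e^{NB'}dQ_{x',y'}\big)\le e^{NB}e_1+e^{NB'}e_2\le\frac{Ce^u}{g\sqrt N}.$$
By Lemma 5 the integral is at least $cN^{-1/2}\exp\{N\min\varphi\}$. □

The shift used in the next proof is taken from the proof of Theorem 7 in [12].

**Lemma 2.** Suppose Assumptions 1 and 2 hold, and fix $0<\varepsilon_0<1$. There are two configurations, independent of the sample sizes, such that $\max(\Delta(\alpha,q),\Delta(\alpha',q))\ge cN-C$ for every rule whenever $\varepsilon\ge\varepsilon_0$.

Proof. Take $x=\eta_0$, $y=x+g$ and $(x',y')=(x-\varepsilon_0g,y-\varepsilon_0g)$. Apply (2) on an interval of length of order $g$. As $g\to0$ we obtain, uniformly in $\varepsilon$,

$$\min_s\varphi(s)=\frac{Ig^2}8(2\varepsilon\varepsilon_0-\varepsilon_0^2)+o(g^2). \tag{5}$$

Fix a small $g$ and use Lemma 1. □

We turn to upper bounds. Write $m=n_1$ and suppose $d\le m$. For samples $X_1,\dots,X_m$ and $Y_1,\dots,Y_{m+d}$ put
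$$S(f)=\sum_{j\le m}f(X_j)-\sum_{j\le m+d}f(Y_j).$$
Let $\hat f$ be a function on $\mathcal X$ which depends, in a jointly measurable way, on the pairs $(X_j,Y_j)$, $j\le m$. We require that $\hat f$ is unchanged when the two members of any pair are exchanged. The first sample *wins* if $S(\hat f)>0$, and otherwise the second wins.

For $i<j$, compare in this way the first $n_1$ observations from $\pi_i$ with the first $n_2$ from $\pi_j$. The rule $q_{\hat f}$ selects the population which wins all its comparisons, and $\pi_1$ if there is none.

For $x<y$ put
$$h=\frac{y-x}2,\qquad a=\frac{\ell_x+\ell_y}2,\qquad\lambda=\frac{\ell_y-\ell_x}{2h},\qquad v=\lambda-\hat f,$$
$$U_0=\prod_{j\le m}\cosh\big(h(v(X_j)-v(Y_j))\big),\qquad U_\pm=\exp\Big\{\pm h\sum_{j>m}v(Y_j)\Big\}.$$
Let $\|\cdot\|_p$ be the $L_p$-norm when all $N$ observations are i.i.d. with distribution $P^a$.

**Lemma 3.** Suppose Assumption 1 holds and $d\le m$. Suppose there is a set $G\subset\mathcal X^2$ such that, for all $x<y$, we have $(P^a\times P^a)(G)\ge c$ and, for all data,
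$$|\hat f(z)-\hat f(z')|\ge c,\qquad|v(z)-v(z')|\le C\qquad\text{for }(z,z')\in G.$$
Then for every fixed $p>1$
$$\Delta(q_{\hat f})\le\sup_{x<y}\max_\pm\ln\|U_0U_\pm\|_p+\sup_{x<y}\,[M(x,y)-NB(x,y)]+C.$$

Proof. With $B=B(x,y)$, the densities of $Q_{y,x}$ and $Q_{x,y}$ with respect to $(P^a)^N$ are $\exp\{-NB\pm hS(\lambda)\}$. The two error probabilities of a comparison are therefore at most

$$e^{-NB}E\exp\{\pm hS(v)-h|S(\hat f)|\}. \tag{6}$$

Exchange the members of each pair according to independent fair signs $e_j$. This changes neither the joint distribution nor $\hat f$, and it turns $S(f)$ into
$$\sum_{j\le m}e_j(f(X_j)-f(Y_j))-\sum_{j>m}f(Y_j).$$
Given the data, the average over the signs in (6) equals $U_0U_\mp\,\tilde Ee^{-h|S(\hat f)|}$. Under $\tilde E$ the signs are independent, with odds $\exp\{\pm2h(v(X_j)-v(Y_j))\}$.

Let $H$ be the number of pairs in $G$. For each of them both signs have probability at least $c$, and the coefficient of $e_j$ in $S(\hat f)$ has modulus at least $c$. The Kolmogorov–Rogozin inequality [13] states that
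$$\mathcal Q\Big(\sum\xi_j\Big)\le C\Big(\sum(1-\mathcal Q(\xi_j))\Big)^{-1/2}$$
for independent $\xi_j$, where $\mathcal Q(\xi)=\sup_tP(t\le\xi\le t+c)$. Summing over consecutive intervals of length $c$, we get
$$\tilde Ee^{-h|S(\hat f)|}\le\frac C{1+h\sqrt H}.$$
As $H$ is binomial and $m\ge N/3$, we have $P(H<cN)\le e^{-cN}$. Hölder's inequality now bounds (6) by
$$\frac{Ce^{-NB}}{1+h\sqrt N}\max_\pm\|U_0U_\pm\|_p .$$

The rule errs only if the best population loses one of its $k-1$ comparisons. For $y=\alpha_k$ the first factor in the last display is largest at $x=\alpha_{k-1}$. Dividing by the lower bound of Theorem 1 gives the assertion. □

## 4. APPLICATION TO EXPONENTIAL FAMILIES

Let $\ell_\eta=\eta T-K(\eta)$ with a nondegenerate statistic $T$. Let $J$ be any compact interval in the interior of the natural parameter set. Then
$$D(x,y,s)=sK(x)+(1-s)K(y)-K(sx+(1-s)y),$$
and Assumptions 1 and 2 hold. The natural rule $\tilde q$ selects the population with the largest sample mean $\bar T_i$, breaking ties at random. Put
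$$\psi(w,h)=\frac{K(w+h)-K(w-h)}{2h},\qquad\psi(w,0)=K'(w),\qquad\rho(w)=\delta-|w-\eta_0|,$$
and, with suprema over $w\in J$ and $0<h,h'\le\rho(w)$,

$$A=\sup\frac{hh'}{h+h'}\big(\psi(w,h)-\psi(w,h')\big),\qquad\tilde A=\sup h\,|\psi(w,h)-K'(w)|. \tag{7}$$

By continuity, each supremum is attained if it is positive.

**Theorem 2.** For all sample sizes,

$$|\Delta-Ad|\le C\Big(1+\frac{d^2}N\Big),\qquad|\Delta(\tilde q)-\tilde Ad|\le C\Big(1+\frac{d^2}N\Big). \tag{8}$$

If $T$ is not normally distributed, then $A>0$ and $1+\Delta\asymp1+d$. If $T$ is normal with variance $I$, then $1+\Delta\asymp1+d^2/N$ and

$$\Big|\Delta-\frac{I\delta^2d^2}{2N}\Big|\le C\Big(1+\frac{d^3}{N^2}\Big). \tag{9}$$

Proof. By (4), it suffices to prove (8) and (9) for $d\le m$.

*Lower bound for $\Delta$.* Assume $A>0$ and let $w,h,h'$ attain it. Take $(x,y)=(w-h,w+h)$ and $(x',y')=(w-h',w+h')$. With $t=sh-(1-s)h'$,
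$$
\begin{aligned}
\varphi(s)={}&\frac{K(w+t)+K(w-t)}2-K(w)\\
&+\varepsilon\Big[sh\,\psi(w,h)-(1-s)h'\psi(w,h')-\frac{K(w+t)-K(w-t)}2\Big].
\end{aligned}
$$
The bracket is a Lipschitz function of $t$ and equals $A$ at $t=0$. Hence
$$\varphi(s)\ge ct^2+\varepsilon(A-C|t|)\ge A\varepsilon-C\varepsilon^2,$$
and Lemma 1 applies.

*Upper bound for $\Delta$.* We first construct a Lipschitz function $\chi$ on $J$ with

$$h\,|\psi(w,h)-\chi(w)|\le A\qquad\text{for }0<h\le\rho(w). \tag{10}$$

If $A=0$, take $\chi=K'$. Otherwise write $K'(J)=[K_-,K_+]$, an interval which contains all values of $\psi$. Put $\omega(h)=\min(A/h,K_+-K_-)$ and
$$\chi(w)=\max\Big(K_-,\ \sup_{0<t\le1}\big[\psi(w,t\rho(w))-\omega(t\rho(w))\big]\Big).$$
The functions $\psi$, $\rho$ and $\omega$ are Lipschitz, hence so is $\chi$. Clearly $\chi(w)\ge\psi(w,h)-A/h$. Each term in the definition of $\chi$ is either at most $K_-$ or of the form $\psi(w,h')-A/h'$. By (7), both kinds are at most $\psi(w,h)+A/h$. This proves (10).

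Let $\hat w$ be the maximum likelihood estimator in $J$ computed from the $2m$ paired observations as if they formed one sample. Take $\hat f=T-\chi(\hat w)$. The first sample then wins iff
$$\sum T(X_j)-\sum T(Y_j)+d\,\chi(\hat w)>0.$$
For $(x,y)=(w-h,w+h)$ we have $P^a=P_w$, and $v=\chi(\hat w)-\psi(w,h)$ is constant on $\mathcal X$. By compactness of $J$, the set $G=\{|T(z)-T(z')|\ge c\}$ satisfies the conditions of Lemma 3 for small $c$. Further, $U_0=1$, and (10) gives
$$U_\pm\le\exp\{Ad+Cd|\hat w-w|\}.$$
Chernoff's inequality yields $P(|\hat w-w|\ge t)\le2e^{-cmt^2}$. Hence $\|U_\pm\|_2\le C\exp\{Ad+Cd^2/m\}$. Lemma 3 and (3) complete the proof of the first inequality in (8).

*The natural rule.* Let $x=\alpha_{k-1}=w-h$ and $y=\alpha_k=w+h$. Suppose $\pi_i$ has parameter $y$ and $\pi_j$ has parameter $x_1\le x$, and put $t=n_i/(n_i+n_j)$. With respect to $P_{ty+(1-t)x_1}^{n_i+n_j}$, the two samples have density $e^{Y-L}$, where
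$$Y=(y-x_1)\frac{n_in_j}{n_i+n_j}(\bar T_i-\bar T_j),\qquad L=(n_i+n_j)D(y,x_1,t).$$
Under the reference measure $Y$ is centered, with variance at least $ch^2N$. Lemma 4 gives
$$P(\bar T_i\le\bar T_j)\le\frac{Ce^{-L}}{1+h\sqrt N}.$$

As a function of $(n_i,n_j)$, $L$ is concave and nonnegative on the positive quadrant, hence nondecreasing in each argument. It is also nonincreasing in $x_1$. Its least value $L_0$ thus occurs for $x_1=x$ and $\{i,j\}=\{1,2\}$, where
$$L=\frac{N\mp d}2K(w+h)+\frac{N\pm d}2K(w-h)-NK(w\mp\varepsilon h).$$
Taylor's formula shows that
$$\big|NB(x,y)-L_0-dh\,|\psi(w,h)-K'(w)|\big|\le Cd^2/N.$$
Together with Theorem 1 and (3), this gives the upper bound for $\Delta(\tilde q)$.

If $\tilde A>0$, fix $w,h$ attaining it and an assignment attaining $L_0$. By Lemma 4, $P(\bar T_i<\bar T_j)\ge ce^{-L_0}/\sqrt N$ for $N\ge C$. This gives the lower bound.

*The two cases.* If $A=0$, then $\psi(w,h)$ does not depend on $h$, so $K'''=0$ on $J$. By analyticity $K$ is quadratic, and $T$ is normal. If $A>0$, then (8) gives $\Delta\le C(1+d)$ always, and $\Delta\ge Ad/2-C$ for $\varepsilon$ below some $\varepsilon_0$. Lemma 2 covers $\varepsilon\ge\varepsilon_0$. As $\Delta\ge0$, we obtain $1+\Delta\asymp1+d$.

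In the normal case $D(x,y,s)=\frac12s(1-s)I(x-y)^2$. Thus $M=NB$ and $NB-L_0=Ih^2d^2/(2N)$, so that $\Delta(\tilde q)\le I\delta^2d^2/(2N)+C$ for $d\le m$. Moreover, (5) holds without remainder for every $g$ and every position of $x$. Take $\varepsilon_0=\varepsilon$, $g=2\delta/(1+\varepsilon)$ and $y=\max J$. Lemma 1 gives, for all sample sizes,
$$\Delta\ge\frac{I\delta^2d^2}{2N(1+\varepsilon)^2}-C.$$
The remaining assertions follow. □

**Corollary 1.** Along any sample sizes with $N\to\infty$, adaptive rules exist iff $d=o(N)$, and then $\tilde q$ is adaptive. Strongly adaptive rules exist iff $d/\sqrt N$ is bounded in the normal case, and iff $d$ is bounded in every other case.

This follows from Theorem 2 and Lemma 2. Since $\tilde q$ does not depend on $J$, the first statement holds on the whole open parameter interval, and it contains Theorem 7 of [12].

**Remark.** Suppose $K'''(\eta_0)\ne0$ and let $\delta\to0$. Then $\psi(w,h)-K'(w)=K'''(\eta_0)h^2/6+O(\delta^3)$. The maximum of $hh'(h-h')$ on $[0,\delta]^2$ is $\delta^3/4$. Hence
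$$A\sim|K'''(\eta_0)|\,\delta^3/24,\qquad\tilde A\sim|K'''(\eta_0)|\,\delta^3/6.$$
On a short interval, with $d\to\infty$ and $d=o(N)$, the natural rule is adaptive but pays about four times the necessary price.

## 5. SELECTION IN CURVED FAMILIES

We now consider an arbitrary family satisfying Assumption 2. With moments taken under $P_{\eta_0}$, put
$$\kappa_3=E\dot\ell^3,\qquad\gamma^2=I^{-2}\min_{t\in\mathbb R}\operatorname{Var}(\ddot\ell-t\dot\ell).$$
The number $\gamma\ge0$ is the statistical curvature [4]. It vanishes identically in exponential families.

We shall use a decomposition of $\varphi$. Let $a=(\ell_x+\ell_y)/2$ and $b=(\ell_y-\ell_x)/2=h\lambda$, and define $a',b'$ likewise from $x',y'$. With $a_s=sa+(1-s)a'$ and $b_s=sb-(1-s)b'$,

$$
\begin{aligned}
\varphi(s)={}&\big[\tfrac12\Lambda(a_s+b_s)+\tfrac12\Lambda(a_s-b_s)-\Lambda(a_s)\big]-\frac\varepsilon2\big[\Lambda(a_s+b_s)-\Lambda(a_s-b_s)\big]\\
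&-\big[s\Lambda(a)+(1-s)\Lambda(a')-\Lambda(a_s)\big].
\end{aligned}\tag{11}
$$

In an exponential family $P^a$ depends only on the midpoint of $x$ and $y$. If $\gamma>0$ it also determines their distance, which can then be estimated from the pooled data. This is the reason why curvature lowers the order of the price.

**Theorem 3.** Suppose Assumption 2 holds and $\gamma>0$. Put
$$V=I+\frac{\kappa_3^2}{9\gamma^2I^2}.$$
For every $\zeta>0$ there is $\delta_0>0$ such that, for each $\delta\le\delta_0$ and all sample sizes, $1+\Delta\asymp1+d^2/N$ and

$$\Big|\Delta-\frac{V\delta^2d^2}{2N}\Big|\le\zeta\,\frac{\delta^2d^2}N+C\Big(1+\frac{d^3}{N^2}\Big). \tag{12}$$

Proof. *Local coordinates.* Describe the pair $(w-h,w+h)$ by $\theta=(w,u)$ with $u=h^2$. Let $\theta$ range over the rectangle $\Theta=J\times[0,\delta^2]$. The functions $a(\theta)$ and $\lambda(\theta)=\frac12\int_{-1}^1\dot\ell_{w+th}\,dt$ are continuous on $\Theta$, and for $u>0$
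$$\partial_ua=\frac14\int_{-1}^1\ddot\ell_{w+th}\,dt,\qquad\partial_u\lambda=\frac18\int_{-1}^1(1-t^2)\dddot\ell_{w+th}\,dt.$$
With $\Psi=(\dot\ell,\ddot\ell/2)^\top$ we therefore have

$$\nabla a=\Psi+O(\delta)W,\qquad\nabla\lambda=(\ddot\ell,\dddot\ell/6)^\top+O(\delta)W. \tag{13}$$

Under $P_{\eta_0}$, let $\Sigma$ be the covariance matrix of $\Psi$ and $\beta=(E\ddot\ell,E\dddot\ell/6)^\top$. Since $\gamma>0$, the matrix $\Sigma$ is positive definite, and $(\Sigma^{-1})_{22}=4/(\gamma^2I^2)$. Differentiating $\int e^{\ell_\eta}d\nu=1$ gives $E\ddot\ell=-I$ and $E\dddot\ell=-3E\dot\ell\ddot\ell-\kappa_3$. Consequently

$$\beta=-\Sigma\binom10-\frac{\kappa_3}6\binom01,\qquad\beta^\top\Sigma^{-1}\beta=V. \tag{14}$$

*The estimator.* For the upper bound we may assume $d\le m$, by (4). Put $\mu(\theta)=E^{a(\theta)}\Psi$. By (1) and (13) its Jacobian is $\Sigma+O(\delta)$. Since $\Theta$ is convex,
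$$|\Sigma^{1/2}(\theta-\theta')|\le(1+O(\delta))\,|\Sigma^{-1/2}(\mu(\theta)-\mu(\theta'))|.$$
By Kirszbraun's theorem [10], a Lipschitz map from a subset of one Euclidean space into another extends to the whole space with the same constant. Extend $\mu^{-1}$ in this way and compose it with the projection onto $\Theta$ in the norm $|\Sigma^{1/2}\cdot|$. Let $\hat\theta$ be the value of the resulting map at the mean $\bar\Psi$ of the $2m$ paired observations.

Fix $\theta$ corresponding to a pair in $J$, and let the observations have distribution $P^{a(\theta)}$. Then $Z=|\Sigma^{1/2}(\hat\theta-\theta)|$ satisfies
$$Z\le O(\delta),\qquad Z\le(1+O(\delta))\,|\Sigma^{-1/2}(\bar\Psi-\mu(\theta))|.$$
For a unit vector $e$ and $0\le t\le O(\delta)$, (1) gives
$$\ln E\exp\{te^\top\Sigma^{-1/2}(\Psi-\mu(\theta))\}\le(1+O(\delta))\,t^2/2.$$
Apply Chernoff's inequality in each direction of a finite $\delta$-net of the unit circle. We obtain $P(Z\ge t)\le C\exp\{-(1-O(\delta))mt^2\}$ for all $t\ge0$. After enlarging the constant in $O(\delta)$, integration gives

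$$E\exp\{(1-O(\delta))mZ^2\}\le C. \tag{15}$$

*Upper bound.* Take $\hat f=\lambda(\hat\theta)$. Choose $c_1,C_1$, independently of $\delta$, such that
$$G=\{(z,z'):|\dot\ell(z)-\dot\ell(z')|\ge2c_1,\ W(z)\le C_1,\ W(z')\le C_1\}$$
has positive $P_{\eta_0}^2$-measure. We have $|\lambda(\theta')-\dot\ell|\le2\delta W$ for all $\theta'\in\Theta$, and $dP^a/dP_{\eta_0}=e^{O(\delta)W}$. So $G$ satisfies the conditions of Lemma 3 for small $\delta$.

Fix $1<p\le2$ and put $r=p^2/(p-1)$. Then $\|U_0U_\pm\|_p\le\|U_0\|_r\|U_\pm\|_{p^2}$. By (1), (13) and (14), the function $v=\lambda(\theta)-\lambda(\hat\theta)$ satisfies
$$|v|\le O(1)ZW,\qquad\Big|\int v\,dP^a\Big|\le(\sqrt V+O(\delta))Z.$$
The $d$ unpaired observations are independent of $\hat\theta$, and $h\le\delta$. Integrating them out first, we get
$$EU_\pm^{p^2}\le E\exp\{p^2\delta d(\sqrt V+O(\delta))Z\}\le C\exp\Big\{\frac{p^4\delta^2d^2(V+O(\delta))}{4m}\Big\}.$$
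The last step uses (15) and the inequality $tZ\le\tau mZ^2+t^2/(4\tau m)$ with $\tau=1-O(\delta)$.

Next, $U_0\le\Pi(O(\delta)Z)$, where
$$\Pi(t)=\prod_{j\le m}\cosh\big(t(W(X_j)+W(Y_j))\big).$$
Since $(\cosh t)^{2r}\le\cosh(2rt)$, (1) yields $E\,\Pi(t)^{2r}\le\exp\{O(1)r^2mt^2\}$ for $0\le rt\le t_0/8$. Split the sample space into the events $\{i\le\sqrt mZ<i+1\}$, $i\ge0$. On each nonempty one, $U_0\le\Pi(t_i)$ with $t_i=O(\delta)(i+1)/\sqrt m=O(\delta)$. The Cauchy–Schwarz inequality and (15) give
$$EU_0^r\le C\sum_{i\ge0}\exp\{O(\delta^2)r^2(i+1)^2-i^2/4\}\le C,$$
provided $\delta$ is small enough, depending on $p$.

Finally, (2) implies $\partial_sD(x,y,\frac12)=O(\delta)(y-x)^2$. By (3), $M-NB=O(\delta^4)d^2/N$. Lemma 3 now yields
$$\Delta\le\frac{p^2(V+O(\delta))\delta^2d^2}{4m}+C.$$
Here $1/(4m)\le1/(2N)+d/N^2$. Choosing first $p$ close to 1 and then $\delta_0$ small proves the upper bound in (12).

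*Lower bound.* Fix a small $\delta$ and put $h=\delta(1-\delta)$. Let the two pairs in Lemma 1 correspond to
$$\theta=(\eta_0,h^2),\qquad\theta'=\theta+\varepsilon\xi,\qquad\text{where }\xi=2h\Sigma^{-1}\beta.$$
For small $\varepsilon$ both pairs lie in $J$ and have gaps at least $h$. Write $s=\frac12+t$. Then $\varphi$ is twice continuously differentiable in $(t,\varepsilon)$. At $\varepsilon=0$ it vanishes for $t=0$, has a positive second derivative there, and is positive for $t\ne0$. It follows that every minimizing $t$ satisfies $|t|\le C\varepsilon$ for small $\varepsilon$.

Let $\partial_\xi$ denote the derivative at $\theta$ in the direction $\xi$. The first-order part of $b_s$ is $\varepsilon(\tau\lambda-\frac h2\partial_\xi\lambda)$, where $\tau=2th/\varepsilon-\frac12\partial_\xi h$. Expanding (11), we obtain, with moments under $P^{a(\theta)}$,
$$
\begin{aligned}
\liminf_{\varepsilon\downarrow0}\frac{\min\varphi}{\varepsilon^2}\ge{}&\inf_{\tau\in\mathbb R}\Big[\frac12\operatorname{Var}\Big(\tau\lambda-\frac h2\partial_\xi\lambda\Big)-\tau E\lambda\Big]\\
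&+\frac h2E\,\partial_\xi\lambda-\frac18\operatorname{Var}(\partial_\xi a).
\end{aligned}
$$
By (13) and (14),
$$E\,\partial_\xi\lambda=2h(V+O(\delta)),\qquad\operatorname{Var}(\partial_\xi a)=4h^2(V+O(\delta)).$$
The first pair is centered at $\eta_0$, so $a-\ell_{\eta_0}$ and $\lambda-\dot\ell$ are $O(h^2)W$. Hence $E\lambda=O(h^2)$. Also $h\,\partial_\xi\lambda=O(h^2)W$ and $\operatorname{Var}\lambda\ge I/2$. The infimum is therefore at least
$$\inf_\tau\big[I\tau^2/8-O(h^2)|\tau|-O(h^4)\big]\ge-O(h^4).$$
By Lemma 1 there is $\varepsilon_0>0$, depending on $\delta$, such that

$$\Delta\ge(V+O(\delta))\frac{\delta^2d^2}{2N}-C\qquad\text{for }\varepsilon\le\varepsilon_0. \tag{16}$$

For $\varepsilon>\varepsilon_0$ the lower bound in (12) is trivial, because $d^3/N^2\ge\varepsilon_0^3N$. The order of $1+\Delta$ follows from (12), (16) and Lemma 2. □

**Corollary 2.** Under the conditions of Theorem 3 and for small $\delta$, adaptive rules exist iff $d=o(N)$. Strongly adaptive rules exist iff $d/\sqrt N$ is bounded.

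This follows from Theorem 3 and Lemma 2. So $d=o(N)$ is sufficient for adaptivity both in exponential families and near points of positive curvature. It is nevertheless not sufficient in every smooth family.

We call $\eta_0$ an *inflection point* if $\gamma=0$ and $\dddot\ell$ is not almost surely a linear combination of $1$ and $\dot\ell$.

**Theorem 4.** Suppose Assumption 2 holds and $\eta_0$ is an inflection point. For every small $\delta$ there are four configurations such that, for all sample sizes and every rule, $\Delta(\alpha,q)\ge cN-C$ holds for at least one of them. In particular $1+\Delta\asymp N$, and no adaptive rule exists, even if $n_1=\dots=n_k$.

Proof. Since $\gamma=0$, there is $\tau$ such that $\ddot\ell+2\tau\dot\ell$ is almost surely constant. Put $\eta(t)=\eta_0+t+\tau t^2$. Then, almost surely,
$$\ell_{\eta(t)}=\ell_{\eta_0}+t\dot\ell+\text{const}\cdot t^2+t^3T_3+O(t^4)W,\qquad T_3=\dddot\ell/6+\tau\ddot\ell.$$
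The covariance matrix of $(\dot\ell,T_3)$ under $P_{\eta_0}$ is positive definite.

For small $h>0$ take $(x,y)=(\eta(-h),\eta(h))$ and $(x',y')=(\eta(-2h),\eta(2h))$. Then $a-a'$ is a constant plus $O(h^4)W$, and
$$b_s=h(3s-2)\dot\ell+h^3(9s-8)T_3+O(h^4)W.$$
The factors $3s-2$ and $9s-8$ have no common zero. By (1), for small $h$ and all $f$ with $|f-\ell_{\eta_0}|\le O(h)W$, we thus have
$$\operatorname{Var}^fb_s\ge ch^6,\qquad\operatorname{Var}^f(a-a')\le Ch^8,$$
with $c,C$ independent of $s$ and $h$.

Second derivatives of $\Lambda$ along lines are variances. Hence the first bracket in (11) is at least $ch^6/2$ and the third is at most $Ch^8/8$. Fix $h$ so small that the difference of these bounds is positive. The middle term of (11) is bounded by a constant times $\varepsilon$. So there is $\varepsilon_0>0$ such that $\min\varphi$ is bounded away from zero for $\varepsilon\le\varepsilon_0$. Lemma 1 provides two configurations for this range, and Lemma 2 provides two for $\varepsilon\ge\varepsilon_0$. The upper bound is (4). □

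**Example 1.** On $\{0,1,2\}$ let the probabilities be proportional to $(1,e^\eta,e^{2\eta+\eta^3})$. This family is analytic and has a strictly monotone likelihood ratio. At $\eta_0=0$ we have, up to additive constants, $\dot\ell(z)=z$, $\ddot\ell(z)=0$ and $\dddot\ell(z)=6\cdot1_{\{2\}}(z)$. By Theorem 4, no adaptive rule exists on any neighbourhood of $0$, whatever the sample sizes.

**Example 2.** The Cauchy location family satisfies Assumption 2 with a constant $W$, and $I=\frac12$. As functions of $z-\eta_0$, $\dot\ell$ is odd, while $\ddot\ell$ is even and not constant. Thus $\kappa_3=0$ and $\gamma>0$, and Theorem 3 applies with $V=\frac12$.

The same family shows that the restriction to short intervals cannot be dropped. Assumption 1 holds on every compact $J$. The moment bounds follow by continuity and compactness. The monotonicity holds because the level sets of the densities are intervals centered at the parameter.

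By symmetry $\max_sD(x,y,s)=B(x,y)$, and this is a function $B_0(|y-x|)$. We have $0<B_0(t)\le\ln(1+t)+\text{const}$ for $t>0$. Hence $B_0(2g)<2B_0(g)$ for some $g>0$, since otherwise $B_0(2^j)\ge2^jB_0(1)$ for all $j$. If $\delta\ge g$, the pairs $(x,y)=(\eta_0,\eta_0+g)$ and $(x',y')=(\eta_0-g,\eta_0)$ give
$$\min\varphi\ge B_0(g)-\tfrac12B_0(2g)>0.$$
By Lemma 1 and (4), $1+\Delta\asymp N$. With equal sample sizes the price is therefore bounded on short intervals and linear in $N$ on long ones.

**Remark.** The results do not cover points of a non-exponential family at which both $\ddot\ell$ and $\dddot\ell$ are linear combinations of $1$ and $\dot\ell$. At such points Lemma 2 still shows that $d=o(N)$ is necessary for adaptivity.

## APPENDIX

The following estimates combine exponential tilting with a normal approximation, as in Bahadur and Ranga Rao [2]. Two-sided Chernoff bounds of this type were given by Zhou and Li [17]. We include proofs because we need unequal weights and uniformity for close parameters.

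**Lemma 4.** Let $Y$ be a sum of independent centered variables, with variance $\sigma^2$. Suppose the third absolute moments of the summands add up to at most $C\sigma^2$. Then, for fixed $r>0$ and all real $t$,
$$Ee^{-r|Y+t|}\le\frac C{1+\sigma},\qquad Ee^{-|Y|}\ge\frac c{1+\sigma}.$$
For sufficiently large $\sigma$ we also have $E[e^Y1_{\{Y<0\}}]\ge c/\sigma$.

Proof. By the Berry–Esseen theorem [13], the distribution function of $Y/\sigma$ differs from the standard normal one by at most $C/\sigma$. Every unit interval thus has probability at most $C/(1+\sigma)$ for $Y$, and summation gives the first bound.

For a large constant $L$ and $\sigma\ge L$, the same theorem gives $P(-L<Y<0)\ge1/\sigma$. This proves the other two bounds for $\sigma\ge L$. For $\sigma<L$, Jensen's inequality gives $Ee^{-|Y|}\ge e^{-L}$. □

**Lemma 5.** Suppose Assumption 1 holds. Let $Q=Q_{x_1,x_2}$ and $Q'=Q_{y_1,y_2}$ have parameters in $J$, and put
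$$F(s)=\sum_{i=1}^2n_iD(x_i,y_i,s),\qquad\sigma^2=\sum_{i=1}^2n_i(x_i-y_i)^2.$$
Then, for all real $t,t'$,
$$\int\min(e^tdQ,e^{t'}dQ')\ge\frac c{1+\sigma}\exp\Big\{\min_{0\le s\le1}[st+(1-s)t'-F(s)]\Big\},$$
and
$$\int\min(dQ,dQ')\le\frac C{1+\sigma}\exp\Big\{-\max_{0\le s\le1}F(s)\Big\}.$$

Proof. We may assume $\sigma>0$. Let $E_s$ refer to the distribution proportional to $(dQ)^s(dQ')^{1-s}$, and put $Y=\ln(dQ/dQ')+t-t'$. Then

$$\int\min(e^tdQ,e^{t'}dQ')=e^{st+(1-s)t'-F(s)}\,E_s\min(e^{(1-s)Y},e^{-sY}). \tag{17}$$

By Assumption 1, $Y-E_sY$ satisfies the conditions of Lemma 4, with variance $-F''(s)\asymp\sigma^2$.

Let $s$ minimize the exponent in (17), whose derivative is $E_sY$. Then $E_sY=0$, or $s=0$ and $E_sY\ge0$, or $s=1$ and $E_sY\le0$. In each case the last integrand in (17) is at least $e^{-|Y-E_sY|}$. Lemma 4 gives the first inequality.

Now let $t=t'=0$. Since $F(0)=F(1)=0$, Taylor's formula at the maximizer $s$ of $F$ gives $s^2\sigma^2\asymp F(s)\asymp(1-s)^2\sigma^2$. Hence $c\le s\le1-c$, and the integrand is at most $e^{-c|Y|}$. Lemma 4 gives the second inequality. □

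## REFERENCES

[1] R. R. Bahadur and L. A. Goodman: Impartial decision rules and sufficient statistics. Ann. Math. Statist. *23* (1952), 553–562.

[2] R. R. Bahadur and R. Ranga Rao: On deviations of the sample mean. Ann. Math. Statist. *31* (1960), 1015–1027.

[3] H. Chernoff: A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations. Ann. Math. Statist. *23* (1952), 493–507.

[4] B. Efron: Defining the curvature of a statistical problem (with applications to second order efficiency). Ann. Statist. *3* (1975), 1189–1242.

[5] M. Feder and N. Merhav: Universal composite hypothesis testing: a competitive minimax approach. IEEE Trans. Inform. Theory *48* (2002), 1504–1517.

[6] P. Glynn and S. Juneja: A large deviations perspective on ordinal optimization. In: Proc. Winter Simulation Conference 2004, pp. 577–585.

[7] M. Goldberger: Fundamental limitations of fixed-budget best-arm identification. Preprint arXiv:2607.11635.

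[8] S. S. Gupta and K. J. Miescke: On the Problem of Finding the Largest Normal Mean under Heteroscedasticity. Technical Report 86-27, Department of Statistics, Purdue University 1986.

[9] W. C. M. Kallenberg: Chernoff efficiency and deficiency. Ann. Statist. *10* (1982), 583–594.

[10] M. D. Kirszbraun: Über die zusammenziehende und Lipschitzsche Transformationen. Fund. Math. *22* (1934), 77–108.

[11] O. Krafft and M. L. Puri: The asymptotic behaviour of the minimax risk for multiple decision problems. Sankhyā *36* (1974), 1–12.

[12] F. Liese and K. J. Miescke: Exponential rates for the error probabilities in selection procedures. Kybernetika *35* (1999), 309–332.

[13] V. V. Petrov: Limit Theorems of Probability Theory. Clarendon Press, Oxford 1995.

[14] A. L. Rukhin: Adaptive procedures for a finite number of probability distribution families. Statist. Decis. Theory Related Topics III, *2* (1982), 269–285.

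[15] A. L. Rukhin and I. Vajda: Adaptive decision making for stochastic processes. J. Statist. Plann. Inference *45* (1995), 313–329.

[16] X. Shi, Y. Peng and B. Tuffin: Series expansion of probability of correct selection for improved finite budget allocation in ranking and selection. Preprint arXiv:2411.10695.

[17] Z. Zhou and P. Li: Non-asymptotic Chernoff lower bound and its application to community detection in stochastic block model. Preprint arXiv:1812.11269.
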